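# Non-approximability of fractional knapsack with penalties from the definition of NP: a note

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kovalev (4OR 20:209–216, 2022) proves that, unless $\mathcal P=\mathcal{NP}$, the Fractional Knapsack Problem with Penalties cannot be approximated within any ratio in polynomial time, even for one item whose penalty function is polynomially defined, polynomially computable, discontinuous and non-monotone. A short proof of this theorem is given, which uses only the definition of $\mathcal{NP}$: the penalty cancels the whole profit of a feasible solution unless its binary digits form a certificate. A variant of the argument gives the same conclusion for one item whose penalty function is polynomially defined, polynomially computable, continuous and non-decreasing on $(0,1)$.

**Keywords** Knapsack problem · Computational complexity · Non-approximability

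**Mathematics Subject Classification** 90C27 · 68Q17

## 1 Introduction

The Fractional Knapsack Problem with Penalties (FKPP) is due to Malaguti et al. (2019). Its input consists of a capacity $W>0$ and, for each item $j\in N=\{1,\dots,n\}$, a weight $w_j>0$, a profit $p_j>0$ and a non-negative penalty function $f_j$ on $(0,1)$. Packing a fraction $x_j$ of item $j$ earns

$$
F_j(x_j)=\begin{cases}p_jx_j & \text{if } x_j\in\{0,1\},\\ p_jx_j-f_j(x_j) & \text{if } 0<x_j<1,\end{cases}
$$

and the task is to find

$$
F^*=\max\Big\{\sum_{j\in N}F_j(x_j)\ \Big|\ \sum_{j\in N}w_jx_j\le W,\ \ 0\le x_j\le 1,\ j\in N\Big\}.
$$

A penalty function is understood to be *polynomially defined* if it is specified in the input by a word of polynomial length. It is *polynomially computable* if a fixed algorithm, given this word and a rational argument, returns its value in polynomial time.

A *$(1-\varepsilon)$-approximation algorithm* returns a feasible rational solution of value at least $F^*-\varepsilon|F^*|$. Here $0<\varepsilon<1$, and $\varepsilon$ may depend on the input.

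Malaguti et al. (2019) give a fully polynomial-time approximation scheme for non-negative non-decreasing profit functions $F_j$. Kovalev (2022) accelerates this scheme and proves the non-approximability result stated below as Theorem 1. His proof, modelled on that of Cheng and Kovalyov (2002), reads the digits of $x_1$ as a candidate solution of Partition and builds its imbalance into the penalty. He establishes NP-completeness of a decision version of FKPP, and then passes to approximation through the integrality of the objective values.

The present proof keeps Kovalev's single item of weight 2 in a knapsack of capacity 1, and his idea of reading the solution as a 0-1 vector. The penalty, however, is all-or-nothing, so that any solution of positive value is itself a certificate. This removes the need for an NP-complete problem, for the intermediate decision version and for the integrality argument.

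The two underlying devices are classical. Certificates are placed on the unit interval in the complexity theory of real maximization; see Ko (1982), Friedman (1984) and Ko (1991, Theorem 3.7). Excluding every approximation ratio by a gap goes back to Sahni and Gonzalez (1976). Non-approximability results for other knapsack variants are obtained by Della Croce et al. (2017) and Ciccarelli et al. (2026).

Section 2 contains the proof of Kovalev's theorem. Section 3, which is not needed for that proof, treats continuous non-decreasing penalty functions.

## 2 Non-approximability

Recall the definition of $\mathcal{NP}$. A language $L$ belongs to this class if there is a polynomial-time algorithm $V$ such that a word $u$ is in $L$ exactly when $V$ accepts $(u,y)$ for some $y\in\{0,1\}^m$. The length $m$ is polynomially bounded in $|u|$ and computable from $u$ in polynomial time. An accepted $y$ is called a *certificate* for $u$.

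**Theorem 1** (Kovalev 2022) *If $\mathcal P\ne\mathcal{NP}$, then FKPP has no polynomial-time $(1-\varepsilon)$-approximation algorithm for any $0<\varepsilon<1$. This remains true for instances with $n=1$ whose penalty function is polynomially defined, polynomially computable, discontinuous and non-monotone.*

**Proof** Fix a language $L\in\mathcal{NP}\setminus\mathcal P$. For a word $u$, consider the set of binary fractions

$$
X=\{\,0.01y_1\dots y_m \mid y \text{ is a certificate for } u\,\}\subset[\tfrac14,\tfrac12).
$$

It is non-empty exactly when $u\in L$. Membership of a rational number in $X$ is tested in polynomial time by reading off $y$ and running $V$. Take $n=1$, $p_1=W=1$, $w_1=2$ and

$$
f_1(x)=\begin{cases}0 & \text{if } x\in X\cup\{\frac34\},\\ x & \text{otherwise.}\end{cases}
$$

This function is specified by $u$ and evaluated by one membership test. On $(\frac12,1)$ it exceeds $\frac12$ except for its zero at $\frac34$, so it is discontinuous and non-monotone.

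The feasible solutions form the interval $[0,\frac12]$, on which $F_1(x)=x$ for $x\in X$ and $F_1(x)=0$ elsewhere. Suppose that a polynomial-time $(1-\varepsilon)$-approximation algorithm exists, and let $x^0$ be its output. If $u\in L$, then $F_1(x^0)\ge(1-\varepsilon)F^*>0$, so $x^0\in X$. If $u\notin L$, then $X$ is empty, so $x^0\notin X$. Hence, testing whether $x^0\in X$ decides $L$ in polynomial time, a contradiction. □

**Corollary 1** *If $\mathcal P\ne\mathcal{NP}$, then, for every fixed $n\ge1$ and any $0<\varepsilon<1$, FKPP with $n$ items has no polynomial-time $(1-\varepsilon)$-approximation algorithm.*

**Proof** Extend the above instance by items $j=2,\dots,n$ with $p_j=1$, $w_j=2$ and $f_j(x)=x$. Feasibility forces $x_j\le\frac12$, so these items earn nothing. Thus $F^*$ is unchanged, and a feasible solution has positive value exactly when $x_1\in X$. The same test decides $L$. □

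**Remark 1** The reduction applies to every $L\in\mathcal{NP}$. For an explicit family of hard instances, let $L$ be the NP-complete problem Partition (Garey and Johnson 1979), in which a certificate for positive integers $a_1,\dots,a_m$ is a 0-1 vector $y$ with $2\sum_i a_iy_i=\sum_i a_i$. Evaluating $f_1$ then amounts to checking this equation. The reduction also works on a discrete domain, as used by Kovalev (2022): it is unaffected if $x_1$ is restricted to the multiples of $2^{-m-2}$.

## 3 Continuous non-decreasing penalty functions: non-approximability

Neither discontinuity nor non-monotonicity of the penalty function is essential. It suffices to replace each point of $X$ by a small peak, as in the constructions of Ko (1982) and Friedman (1984), and to keep the slopes between $-1$ and $1$.

**Theorem 2** *If $\mathcal P\ne\mathcal{NP}$, then, for any $0<\varepsilon<1$, there is no polynomial-time $(1-\varepsilon)$-approximation algorithm for FKPP with $n=1$ and a penalty function that is polynomially defined, polynomially computable, continuous and non-decreasing on $(0,1)$.*

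**Proof** Keep $L$, $u$, $X$, $p_1$, $w_1$ and $W$ from the proof of Theorem 1. Put $h=2^{-m-3}$ and

$$
g(x)=\max\big(\{0\}\cup\{h-|x-z| : z\in X\}\big),\qquad f_1(x)=x-g(x).
$$

The function $g$ is 1-Lipschitz, and $g(0)=0$ because $h<\frac14$. Therefore, $f_1$ is continuous, non-decreasing and non-negative.

Let $r(x)$ be the multiple of $2h$ nearest to $x$, with ties broken downwards. All points of $X$ are multiples of $2h$, so $z\in X$ and $|x-z|<h$ imply $z=r(x)$. It follows that $g(x)=h-|x-r(x)|$ if $r(x)\in X$, and $g(x)=0$ otherwise. Thus $f_1$ is specified by $u$ and is polynomially computable.

On the feasible interval, $F_1=g$. If $u\in L$, then $F^*=h$, and the output $x^0$ of a $(1-\varepsilon)$-approximation algorithm satisfies $g(x^0)>0$, whence $r(x^0)\in X$. If $u\notin L$, then $X$ is empty. A polynomial-time algorithm of this kind would therefore put $L$ in $\mathcal P$, a contradiction. □

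Theorem 2 is consistent with the approximation schemes of Malaguti et al. (2019) and Kovalev (2022), which require the profit functions $F_j$, rather than the penalty functions $f_j$, to be non-decreasing.
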